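\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sparse Dimensionality Reduction via Heavy and Light Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Johnson-Lindenstrauss transform maps $n$ points of $\R^d$ to $m=O(\eps^{-2}\ln n)$ dimensions with distortion $1\pm\eps$, using a matrix with only $s$ non-zeros in each column. Kane and Nelson proved that one can take $s=O(\eps^{-1}\ln n)$. For $d\le n$, H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn lowered this to $s=O(\eps^{-1}(\ln n/\ln(1/\eps)+\ln^{2/3}n\ln^{1/3}d))$. Their proof combines two earlier embedding theorems, a net argument and a delicate estimate of cross terms.

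We give a short proof of their theorem from first principles. It applies to the same random matrix, and the only tail bound it uses is Markov's inequality. It also gives a better result, with $\sqrt{\ln n\ln d}$ in place of $\ln^{2/3}n\ln^{1/3}d$.
\end{abstract}

\section{Introduction}
Many computations on high-dimensional data depend only on the distances between the data points, and become cheaper once the points are mapped to fewer dimensions. Call $A\in\R^{m\times d}$ an \emph{$\eps$-JL matrix for} a set $X\subset\R^d$ if
\[
\|Ax-Ay\|^2\in(1\pm\eps)\|x-y\|^2\qquad\text{for all }x,y\in X,
\]
where $\|\cdot\|$ is the Euclidean norm. Johnson and Lindenstrauss~\cite{JL84} showed that every set of $n$ points has such a matrix with $m=O(\eps^{-2}\ln n)$ rows.

If the columns of $A$ have $s$ non-zeros each, then computing $Ax$ costs $O(s)$ operations per non-zero of $x$, so one wants $s$ to be small. Kane and Nelson~\cite{KN14} achieved $s=O(\eps^{-1}\ln n)$ with $m=O(\eps^{-2}\ln n)$. Shorter proofs of their bound were found by Cohen, Jayram and Nelson~\cite{CJN18} and by Sk\'orski~\cite{Sko24}. Nelson and Nguyen~\cite{NN13} showed that with this many rows, the standard basis of $\R^n$ requires $s=\Omega(\eps^{-1}\ln n/\ln(1/\eps))$.

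\paragraph{More Points than Dimensions.}
H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn~\cite{HKLNS} discovered that the Kane-Nelson matrix performs better when $d$ is much smaller than $n$. By their main theorem \cite[Theorem~1]{HKLNS}, it is an $\eps$-JL matrix for any fixed set of $n$ points with probability $1-O(1/d)$, for $m=O(\eps^{-2}\ln n)$ and
\begin{equation}\label{eq:old}
s=O\left(\frac1\eps\left(\frac{\ln n}{\ln(1/\eps)}+\ln^{2/3}n\,\ln^{1/3}d\right)\right).
\end{equation}
Theirs is the only earlier proof of~\eqref{eq:old} that we know of. It invokes the theorem of Kane and Nelson and a theorem of Jagadeesan~\cite{J19} on vectors with small entries, and it spends most of its length on an error term that neither theorem controls.

\subsection{Main Results}
We give an elementary and self-contained proof of the following.

\begin{theorem}\label{thm:main}
Let $0<\eps<e^{-6}$ and $2\le d\le n$. There is a random $m\times d$ matrix $A$ with exactly $s$ non-zeros in each column, where $m=O(\eps^{-2}\ln n)$ and
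\[
s=O\left(\frac1\eps\left(\frac{\ln n}{\ln(1/\eps)}+\sqrt{\ln n\,\ln d}\right)\right),
\]
such that for each set $X\subset\R^d$ of at most $n$ points, $\Pr[A\text{ is an $\eps$-JL matrix for }X]\ge1-2/d$.
\end{theorem}

Since $\sqrt{\ln n\ln d}\le\ln^{2/3}n\ln^{1/3}d$, Theorem~\ref{thm:main} implies~\eqref{eq:old}. The assumption $d\le n$ is also used in the proof in~\cite{HKLNS}, though it is not written in their statement. Appendix~\ref{app:large} explains why it loses nothing.

H{\o}gsgaard et al.\ also prove a lower bound \cite[Theorem~2]{HKLNS}: if $m=\Theta(\eps^{-2}\ln n)$ and $m\le(\eps d/\ln n)^{1-o(1)}$, then some set of $n$ points in $\R^d$ requires $s=\Omega(\eps^{-1}\ln n/\ln(1/\eps))$. The bound~\eqref{eq:old} matches it for $\ln n\ge\ln d\cdot\ln^3(1/\eps)$, and Theorem~\ref{thm:main} extends this range to $\ln n\ge\ln d\cdot\ln^2(1/\eps)$. We do not revisit their lower bound or their result on subspace embeddings.

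\section{Technical Overview}
We outline the argument here and say where its ingredients come from. The proof in Section~\ref{sec:upper} does not rely on any of the cited results.

\paragraph{Splitting Pairs Instead of Coordinates.}
The proof in~\cite{HKLNS} cuts a unit vector $x$ into a head, holding its largest coordinates, and a tail. Its guiding insight, which we keep, is that large coordinates can be handled by a union bound whose size is governed by $d$. However, cutting the vector creates the cross term $\langle Ax_{head},Ax_{tail}\rangle$, and this is where most of the work goes.

We cut the quadratic form instead. The columns $a_1,\dots,a_d$ of $A$ are unit vectors, so
\[
\|Ax\|^2-1=2\sum_{i<j}x_ix_j\langle a_i,a_j\rangle .
\]
Let $\lambda\ge1$ be the factor we wish to save over the sparsity $\eps^{-1}\ln n$. Call a pair $i<j$ heavy if $|x_ix_j|>1/\lambda$, and light otherwise. This leaves two sums and no cross term. The weights $|x_ix_j|$ of the heavy pairs add up to at most $\lambda/2$. A bound on the $\binom d2$ inner products $\langle a_i,a_j\rangle$ therefore controls the heavy sum for all $x$ at once, and no net is needed.

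Separating heavy and light pairs is an idea of Kahn and Szemer\'edi~\cite{FKS89}. Tikhomirov~\cite{Tik26} recently applied it to the bilinear form $\langle y,Ax\rangle$ to bound the norm of a sparse embedding on a subspace. A union bound over pairs of columns appears in the code-based analysis of Kane and Nelson \cite[Section~3]{KN14}. It produces a similar square-root term there, but that analysis also requires $s=\Omega(\eps^{-1}\ln n)$.

\paragraph{Comparing Two Densities.}
For the light sum we bound an exponential moment. As in~\cite{KN14,Sko24}, a termwise comparison reduces this to one row with independent entries, each non-zero with probability $q=s/m$. The exponential moment of that row is a polynomial in $q$ with non-negative coefficients,
\[
F(q)=1+c_2q^2+c_3q^3+\cdots .
\]
Expansions in powers of $q$ appear in \cite[Lemma~11]{KN14} and in~\cite{Sko24}, which is the closest precedent for this step. There all pairs are present, and $c_2$ can be exponential in $\lambda$, so saving a factor $\lambda$ in $s$ costs an exponential factor in $m$. With only the light pairs present, $c_2\le\lambda^2/2$.

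We never estimate the higher coefficients individually. Because they are non-negative, together they contribute at most $(q/p)^3F(p)$ for any density $p\ge q$. At $p=e^{-2\lambda}$, replacing the entries by Gaussians shows that $F(p)\le\sqrt2$. The higher terms are thus $O(q^2)$ once $q\le e^{-6\lambda}$, which permits $\lambda$ of order $\ln(1/\eps)$. Comparing moments with Gaussians is the method of Achlioptas~\cite{Ach03}. It is also known that a variable of density $p$ is subgaussian with variance proxy $O(1/\ln(1/p))$; see Kearns and Saul~\cite{KS98}.

\section{Sparsity Upper Bound}\label{sec:upper}
We use the block construction of Kane and Nelson~\cite{KN14}. Given positive integers $s$ and $B$, put $m=sB$ and $q=1/B$, and divide the $m$ rows into $s$ blocks of size $B$. Independently for every column and every block, write a uniform random sign in a uniform random row of the block, and zeros in its other rows. Call the resulting $m\times d$ matrix $\xi$, and let $A=\xi/\sqrt s$.

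A \emph{$p$-sparse sign} is a random variable that equals $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. Thus each entry of $\xi$ is a $q$-sparse sign. Theorem~\ref{thm:main} follows from the next claim by a choice of parameters.

\begin{claim}\label{c:unit}
Let $n,d\ge2$, $\lambda\ge1$ and $q\le e^{-6\lambda}$, and let $Y$ be a set of at most $n^2/2$ unit vectors in $\R^d$. With probability at least $1-1/d-1/n$, every $x\in Y$ satisfies
\begin{equation}\label{eq:error}
\bigl|\|Ax\|^2-1\bigr|\le 5\lambda q+\frac{3\lambda\ln d}{s}+\frac{6\ln n}{\lambda s}.
\end{equation}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y$ contain one normalized difference for each pair of distinct points of $X$, and set
\[
\lambda=\min\left\{\frac{\ln(1/\eps)}{6},\sqrt{\frac{\ln n}{\ln d}}\right\},\qquad
B=\left\lceil\frac{10\lambda}{\eps}\right\rceil,\qquad
s=\left\lceil\frac{18\ln n}{\lambda\eps}\right\rceil .
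\]
Then $\lambda\ge1$ and $q\le\eps\le e^{-6\lambda}$, so Claim~\ref{c:unit} applies, with failure probability at most $2/d$. As $\lambda\ln d\le(\ln n)/\lambda$, the right side of~\eqref{eq:error} is at most $5\lambda q+9\ln n/(\lambda s)\le\eps$. Both numbers being rounded up exceed $1$. Hence $m=sB=O(\eps^{-2}\ln n)$, and $s$ obeys the stated bound.
\end{proof}

To prove Claim~\ref{c:unit}, we divide the error into two parts.

\begin{notation}
For $i<j$, let $G_{ij}=\sum_{r=1}^m\xi_{ri}\xi_{rj}$. Given a unit vector $x$, the pair $i<j$ is \emph{heavy} if $\lambda|x_ix_j|>1$, and \emph{light} otherwise. Let $H(x)$ and $L(x)$ be the sums of $x_ix_jG_{ij}$ over the heavy and the light pairs, respectively.
\end{notation}

Let $\mathcal E_1$ be the event that $|G_{ij}|\le sq+3\ln d$ for all $i<j$. Let $\mathcal E_2$ be the event that $\lambda|L(x)|\le2\lambda^2sq+3\ln n$ for all $x\in Y$.

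\begin{claim}\label{c:suffice}
If $\mathcal E_1$ and $\mathcal E_2$ both occur, then~\eqref{eq:error} holds for every $x\in Y$.
\end{claim}

\begin{proof}
A heavy pair has $|x_ix_j|\le\lambda x_i^2x_j^2$, and $\sum_{i<j}x_i^2x_j^2\le1/2$. So $\mathcal E_1$ gives $|H(x)|\le\frac\lambda2(sq+3\ln d)$. Since the columns of $A$ are unit vectors,
\[
\bigl|\|Ax\|^2-1\bigr|=\frac2s\,|H(x)+L(x)|\le\left(\lambda q+\frac{3\lambda\ln d}{s}\right)+\left(4\lambda q+\frac{6\ln n}{\lambda s}\right).\qedhere
\]
\end{proof}

Claim~\ref{c:unit} now follows from Claims~\ref{c:heavy} and~\ref{c:light} below, which show that both events are likely.

\begin{claim}\label{c:heavy}
$\Pr[\mathcal E_1]\ge1-1/d$.
\end{claim}

\begin{proof}
$G_{ij}$ is a sum of $s$ independent $q$-sparse signs, one from each block. Hence $\E e^{\pm G_{ij}}=(1+q(\cosh1-1))^s\le e^{sq}$, and Markov's inequality gives $\Pr[|G_{ij}|>sq+3\ln d]\le2d^{-3}$. There are fewer than $d^2/2$ pairs.
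\end{proof}

For $\mathcal E_2$ we use a standard comparison. It is proved by expanding the exponential, as recorded in Appendix~\ref{app:compare}.

\begin{observation}\label{obs:compare}
Let $U$ and $V$ be random vectors, with $U$ bounded, such that $0\le\E M(U)\le\E M(V)<\infty$ for every product $M$ of powers of the coordinates. Let $P$ and $Q$ be polynomials such that each coefficient of $Q$ is at least the absolute value of the corresponding coefficient of $P$. If $\E e^{|Q(V)|}<\infty$, then $\E e^{P(U)}\le\E e^{Q(V)}$.
\end{observation}

The main step is the following estimate for a single row, which we prove last.

\begin{lemma}\label{lem:row}
Let $\lambda\ge1$ and $0<q\le e^{-6\lambda}$. Let $x\in\R^d$ be a unit vector, and let $0\le w_{ij}\le\min\{1,\lambda|x_ix_j|\}$ for $i<j$. If $\zeta_1,\dots,\zeta_d$ are independent $q$-sparse signs, then
\[
\E\exp\Bigl(\sum_{i<j}w_{ij}\zeta_i\zeta_j\Bigr)\le1+2\lambda^2q^2 .
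\]
\end{lemma}

\begin{claim}\label{c:light}
$\Pr[\mathcal E_2]\ge1-1/n$.
\end{claim}

\begin{proof}
Let $\zeta$ be an $m\times d$ matrix of independent $q$-sparse signs, and let $M$ be a product of powers of matrix entries. Then $\E M(\zeta)\ge0$. If $M$ involves two different entries lying in the same column and the same block, then $M(\xi)=0$. Otherwise the entries of $\xi$ that it involves are independent, and $\E M(\xi)=\E M(\zeta)$. In both cases $0\le\E M(\xi)\le\E M(\zeta)$.

Fix $x\in Y$. Put $w_{ij}=\lambda|x_ix_j|$ for light pairs and $w_{ij}=0$ for heavy pairs. By Observation~\ref{obs:compare}, and then Lemma~\ref{lem:row} applied to each of the independent rows of $\zeta$,
\[
\E e^{\pm\lambda L(x)}\le\E\exp\Bigl(\sum_{r=1}^m\sum_{i<j}w_{ij}\zeta_{ri}\zeta_{rj}\Bigr)\le(1+2\lambda^2q^2)^m\le e^{2\lambda^2sq},
\]
where the last step uses $mq=s$. Markov's inequality gives $\Pr[\lambda|L(x)|>2\lambda^2sq+3\ln n]\le2n^{-3}$, and $|Y|\le n^2/2$.
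\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
Write $P(z)=\sum_{i<j}w_{ij}z_iz_j$. For $p\in[0,1]$, let $F(p)=\E e^{P(U)}$, where $U$ is a vector of independent $p$-sparse signs.

The power series of $e^{P(z)}=\prod_{i<j}e^{w_{ij}z_iz_j}$ has non-negative coefficients with a finite sum, so we may take its expectation term by term. A monomial in exactly $k$ distinct variables has expectation $p^k$ if all its exponents are even, and $0$ otherwise. No monomial of the series involves exactly one variable. Therefore
\[
F(p)=1+c_2p^2+\dots+c_dp^d,
\]
where the $c_k$ are non-negative and do not depend on $p$. The terms involving exactly the variables $z_i$ and $z_j$ are the non-constant terms of $e^{w_{ij}z_iz_j}$. Since $\cosh w-1\le w^2$ for $0\le w\le1$,
\[
c_2=\sum_{i<j}(\cosh w_{ij}-1)\le\lambda^2\sum_{i<j}x_i^2x_j^2\le\frac{\lambda^2}{2}.
\]
Now fix $p=e^{-2\lambda}$, so that $q\le p^3\le p$. For $k\ge3$ we have $q^k\le(q/p)^3p^k\le q^2p^k$, and so
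\begin{equation}\label{eq:two}
F(q)\le1+\frac{\lambda^2}{2}q^2+q^2F(p).
\end{equation}

To bound $F(p)$, let $V_1,\dots,V_d$ be independent centered Gaussians of variance $1/(2\lambda)$. The odd moments of $U_i$ and $V_i$ vanish. For $k\ge1$, the inequality $e^{2\lambda}\ge(2\lambda)^k/k!$ gives
\[
\E U_i^{2k}=e^{-2\lambda}\le\frac{k!}{(2\lambda)^k}\le\frac{1\cdot3\cdots(2k-1)}{(2\lambda)^k}=\E V_i^{2k}.
\]
The coefficients of $Q(z)=\frac\lambda2\bigl(\sum_i|x_i|z_i\bigr)^2$ dominate those of $P$. Moreover, $Q(V)$ is distributed as $g^2/4$ for a standard Gaussian $g$. Observation~\ref{obs:compare} thus yields $F(p)\le\E e^{g^2/4}=\sqrt2$. Since $\lambda^2/2+\sqrt2\le2\lambda^2$, the lemma follows from~\eqref{eq:two}.
\end{proof}

\appendix

\section{Proof of Observation~\ref{obs:compare}}\label{app:compare}
By the triangle inequality, each coefficient of $Q^k$ is at least the absolute value of the corresponding coefficient of $P^k$. Comparing monomial by monomial gives $\E[P(U)^k]\le\E[Q(V)^k]$ for every $k\ge0$. Divide by $k!$ and sum over $k$. Sum and expectation may be exchanged on both sides, because $e^{|P(U)|}$ and $e^{|Q(V)|}$ are integrable. \qed

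\section{The Case $d>n$}\label{app:large}
The bounds $m=O(\eps^{-2}\ln n)$ and~\eqref{eq:old}, with failure probability $O(1/d)$, extend to two ranges with $d>n$. If $d\le n^{O(1)}$, apply Theorem~\ref{thm:main} with $d$ in place of $n$. If $d=O(\eps^{-2}\ln n)$, use the identity matrix.

Outside these ranges no distribution achieves them. Indeed, preserving the norm of each fixed vector to within $1\pm\eps$ with failure probability $\delta$ requires $m=\Omega(\min\{d,\eps^{-2}\ln(1/\delta)\})$~\cite{JW13,KMN11}, and here $\delta=O(1/d)$.

If failure probability $1/n$ is allowed, our proof covers every $d$. Take $\lambda=1$ in the choice of $B$ and $s$. No pair is then heavy, since $|x_ix_j|\le1/2$, so $\mathcal E_1$ is not needed. On $\mathcal E_2$ the error is at most $4q+6(\ln n)/s\le\eps$. This recovers the Kane-Nelson bound $s=O(\eps^{-1}\ln n)$, which implies~\eqref{eq:old} when $d>n$.

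\end{document}
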